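# Tight Runtime Bounds for a Compact Genetic Algorithm on a Truly Multi-valued OneMax Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The function G-OneMax, which sums $n$ variables with values in $\{0,\dots,r-1\}$, is a basic benchmark for multi-valued estimation-of-distribution algorithms. Krejca and Witt (2026) showed that the $r$-valued compact genetic algorithm optimizes it in time $O(nr\log^3(n)\log^3(r))$ if $r=O(n^{1/6-\varepsilon})$ and the hypothetical population size $K$ is chosen well. We prove that the runtime for the best choice of $K$ is $\Theta(nr\log(n)\log(r))$ for every $r\ge2$. With high probability, the algorithm needs $O(K\sqrt n\log r)$ iterations if $K$ exceeds a large constant times $r\sqrt n\ln n$, and it never finds the optimum if $K$ is below a small constant times this value. For $r\to\infty$, we also determine the leading constants of the threshold and of the runtime. The proofs factor each frequency into a selection part, controlled by a local limit theorem, and a martingale that captures genetic drift.

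## 1 Introduction

Estimation-of-distribution algorithms (EDAs) sample from a probabilistic model and shift it toward the better samples. Their theory was developed for bit strings and has lately been extended to the space $\{0,\dots,r-1\}^n$. A central question is how the runtime and the right parameter values scale with $r$.

Ben Jedidia, Doerr, and Krejca [BDK24] defined multi-valued versions of the classic univariate EDAs. Among them is the $r$-cGA, which extends the compact genetic algorithm (cGA) [HLG99] and has a single parameter $K$. Its first analyses concern $r$-OneMax, the number of positions with value $r-1$. Hamano et al. [Ham+25] proved a bound of $O(nr\log^2(nr))$. Adak and Witt independently proved a weaker bound [AW24] and later improved it to $O(nr\log(n)\log(r))$ [AW25]. For $r=2$, this agrees with the bound of Sudholt and Witt [SW19], who also showed a lower bound of $\Omega(K\sqrt n+n\log n)$ for the cGA with frequency borders. The term $K\sqrt n$ goes back to Droste [Dro06].

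On $r$-OneMax, only one frequency per position matters. On G-OneMax, the sum of all values, one has to follow a whole distribution per position. Adak and Witt [AW25] obtained a bound of $O(nr^3\log^2(n)\log(r))$ for polynomial $r$. The strongest result we are aware of is the bound $O(nr\log^3(n)\log^3(r))$ of Krejca and Witt [KW26] for $r=O(n^{1/6-\varepsilon})$. They suggest that both the logarithmic factors and the restriction on $r$ can be improved. Neither work proves a lower bound.

**Our contribution.** We show that $K\ge c^+r\sqrt n\ln n$, for a constant $c^+$, gives a runtime of $O(K\sqrt n\log r)$, without any upper limit on $r$ or $K$ (Theorem 4). The resulting bound $O(nr\log(n)\log(r))$ improves on [KW26] by a factor of $\log^2(n)\log^2(r)$, and we prove that no choice of $K$ achieves a smaller order. For $r\to\infty$, failure turns into success sharply at $K\sim\gamma r\sqrt n\ln n$, where $\gamma\approx0.68$ is an explicit integral. The best runtime is then asymptotically about $0.60\,nr\ln(n)\ln(r)$ iterations (Theorem 5). Three arguments lead to these results.

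(1) We write each frequency exactly as a martingale times a factor that accumulates selection. The fluctuations of the martingales are governed by a clock that slows down as the model concentrates. One estimate therefore covers the entire run.

(2) Krejca and Witt observed that the mass moves into ever smaller intervals, whose length cancels against the sampling noise. We refine this picture by showing that the model stays close to a geometric distribution whose parameter follows an explicit law.

(3) The same clock decides whether an optimal value is lost forever. Although all positions share one selection decision, the relevant variances obey the same bounds as for independent positions.

**Limitation.** As in [KW26], we consider the algorithm without frequency borders and assume that $r$ divides $K$. For bounded $r$, our bounds are tight only up to constant factors.

**Outline.** Section 2 contains the setting and our tools. Section 3 states the results and explains the approach. Section 4 presents the lemmas, and Section 5 concludes. The appendix contains all proofs.

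## 2 Preliminaries

We assume throughout that $n$ is sufficiently large. Asymptotic notation refers to $n\to\infty$ and is uniform in $r$, in $K$, and in all indices. It may depend on the constants named in a statement, unless we call it absolute. We write $A=(1\pm\eta)B$ for $|A-B|\le\eta B$.

### 2.1 The Optimization Problem

Let $r\ge2$. The task is to maximize the sum of the entries of a vector in $\{0,\dots,r-1\}^n$. We describe each entry by its *deficit*, that is, by $r-1$ minus its value. Hence we minimize the sum of the deficits, and the optimum is the zero vector. The index $i$ ranges over $\{1,\dots,n\}$. The index $j$ ranges over $\{0,\dots,r-1\}$, also in sums such as $\sum_{j<m}$.

### 2.2 The Algorithm

The parameter $K$ is a positive multiple of $r$, which [KW26] call *well-behaved*. The $r$-cGA maintains frequencies $p_{i,j}$, initially all $1/r$. In iteration $t=0,1,\dots$, it draws two vectors $x,y$ whose $2n$ entries are independent, with $\Pr[x_i=j]=\Pr[y_i=j]=p_{i,j}$. Let $S=1$ if $x$ is better and $S=-1$ if $y$ is better, with ties decided by a fair coin. The new frequencies are
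$$p'_{i,j}=p_{i,j}+\frac SK\bigl(\mathbf 1\{x_i=j\}-\mathbf 1\{y_i=j\}\bigr).\tag{1}$$
All frequencies are multiples of $1/K$, and a frequency of $0$ stays $0$.

The *runtime* $T\in\mathbb N\cup\{\infty\}$ is the index of the first iteration that samples the optimum. Each iteration costs two function evaluations.

We usually omit the time index. A prime marks the value one iteration later, and $\Delta X=X'-X$. A subscript $t$ on $\Pr$, $\mathrm E$, or $\mathrm{Var}$ means conditioning on the history before iteration $t$.

### 2.3 Mathematical Tools

For a martingale $N$, let $\langle N\rangle_t=\sum_{s<t}\mathrm{Var}_s[N_{s+1}]$. We use the following classic inequalities.

**Theorem 1.** *Let $X$ be a nonnegative supermartingale, let $N$ be a square-integrable martingale with $N_0=0$, and let $\lambda,b,v>0$.*

*(a) (Ville) $\Pr[\exists t\colon X_t\ge\lambda]\le\mathrm E[X_0]/\lambda$.*

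*(b) (Kolmogorov) $\Pr[\exists t\colon|N_t|\ge\lambda]\le\mathrm E[\langle N\rangle_\infty]/\lambda^2$.*

*(c) (Freedman [Fre75]) If $|\Delta N|\le b$ and $\langle N\rangle_\infty\le v$, then $\Pr[\exists t\colon N_t\ge\lambda]\le\exp(-\lambda^2/(2v+2b\lambda))$.*

*(d) (Dubins and Savage [DS65]) $\Pr[\exists t\colon N_t\ge\lambda+b\langle N\rangle_t]\le1/(1+\lambda b)$.*

We also need the Berry–Esseen theorem for bounded summands.

**Theorem 2** (see [Fel71, Section XVI.5]). *Let $D$ have variance $v>0$ and be a sum of independent centered random variables of absolute value at most $b$. Then the distribution function of $D/\sqrt v$ differs from the standard normal one by at most an absolute constant times $b/\sqrt v$.*

We state the previous best result for comparison only.

**Theorem 3** ([KW26]). *Let $r=O(n^{1/6-\varepsilon})$ for a constant $\varepsilon>0$. Let $K=\mathrm{poly}(n)$ be well-behaved and at least a sufficiently large constant times $r\sqrt n\ln^2(n)\ln^2(r)$. Then $T=O(K\sqrt n\log(n)\log(r))$ with probability $1-O(1/n)$.*

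## 3 Main Results and Proof Overview

Our first result holds for all alphabet sizes.

**Theorem 4.** *There are absolute constants $c^+,c^->0$ such that the following holds for the $r$-cGA on G-OneMax, for all $r\ge2$ and all well-behaved $K$.*

*(a) If $K\ge c^+r\sqrt n\ln n$, then $T=O(K\sqrt n\log r)$ with probability $1-O(1/n)$.*

*(b) If $K\le c^-r\sqrt n\ln n$, then $T=\infty$ with probability $1-n^{-\Omega(1)}$.*

*(c) For every $K$, we have $T=\Omega(\min\{K\sqrt n\log r,\ r^{\sqrt n}\})$ with probability $1-n^{-\Omega(1)}$.*

*In particular, the best runtime achievable with high probability is $\Theta(nr\log(n)\log(r))$.*

Some cap such as $r^{\sqrt n}$ is necessary in (c), since the algorithm approaches uniform sampling as $K\to\infty$.

To state the leading constants, consider the density proportional to $s\mapsto e^{-us}$ on $[0,1]$. Its normalizing constant and its standard deviation are
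$$z(u)=\frac{1-e^{-u}}u\qquad\text{and}\qquad\sigma(u)=\sqrt{\frac1{u^2}-\frac1{4\sinh^2(u/2)}},$$
extended continuously to $u=0$. Both $(1+u)z(u)$ and $(1+u)\sigma(u)$ are continuous and positive on $[0,\infty)$ and tend to $1$ as $u\to\infty$. Moreover, $\int_0^u\sigma=\ln(1+u)+O(1)$. We set
$$\alpha=\frac{\sqrt\pi}2\qquad\text{and}\qquad\gamma=\alpha\int_0^\infty z(u)\sigma(u)\,du\approx0.68.$$

**Theorem 5.** *For each constant $\varepsilon\in(0,1)$, there is an $r_0$ such that for all $r\ge r_0$ and all well-behaved $K$, the following holds with probability $1-n^{-\Omega(1)}$.*

*(a) If $K\ge(1+\varepsilon)\gamma r\sqrt n\ln n$, then $T\le(1+\varepsilon)\alpha K\sqrt n\ln r$.*

*(b) If $K\le(1-\varepsilon)\gamma r\sqrt n\ln n$, then $T=\infty$.*

*(c) For every $K$, we have $T\ge\min\{(1-\varepsilon)\alpha K\sqrt n\ln r,\ r^{\sqrt n}\}$.*

*In particular, if $r\to\infty$ at any rate, the best runtime achievable with high probability is $(1+o(1))\,\alpha\gamma\,nr\ln(n)\ln(r)$.*

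**High-level proof idea.** The fitness of a sample is approximately normal, as in classic models of convergence time [MS93]. The disadvantage of a deficit $j$ is therefore approximately linear in $j$, and each row stays close to a distribution proportional to $e^{-\theta j}$. The width of this distribution shrinks by a constant factor every $\Theta(K\sqrt n)$ iterations. Once it is constant, another $O(K\sqrt n)$ iterations suffice.

While $p_{i,0}$ is small, $Kp_{i,0}$ resembles a birth-and-death process with time-dependent rates. Kendall's formula [Ken48] suggests an extinction probability of about $\exp(-K/(\gamma r\sqrt n))$. The threshold is where this equals $1/n$.

**More detailed proof idea.** Let $D_i=\sum_{k\ne i}(y_k-x_k)$, and define
$$g_i(d)=\mathrm E_t[\operatorname{sgn}(D_i+d)],\qquad a_{i,j}=\frac2K\sum_{k=0}^{r-1}p_{i,k}\,g_i(k-j).$$
By Lemma 1 below, $a_{i,j}$ is the expected relative change of $p_{i,j}$. For $K\ge4$, we define
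$$Z_i(t)=r\prod_{s<t}\frac1{1+a_{i,0}(s)},\qquad w_{i,j}(t)=\prod_{s<t}\frac{1+a_{i,j}(s)}{1+a_{i,0}(s)},$$
and we define $M_{i,j}$ by the factorization
$$p_{i,j}=\frac{w_{i,j}M_{i,j}}{Z_i}.\tag{2}$$
Here $w_{i,j}/Z_i$ records selection and $M_{i,j}$ records genetic drift. Note that $w_{i,0}=1$ and $M_{i,j}(0)=1$. The *clock* of position $i$ is
$$\Gamma_i(t)=\frac1{K^2}\sum_{s<t}Z_i(s).$$
The values $Z_i'$, $w'_{i,j}$, and $\Gamma_i'$ are known before the current samples are drawn. Hence, for a constant $\Lambda>0$,
$$\tau=\sup\{t:\Gamma_i(t)\le\Lambda/\ln n\text{ for all }i\}$$
is a stopping time. We control genetic drift up to time $\tau$. We then show deterministically that, for large $K$, the model converges before $\tau$.

To measure progress, let $v_i=\mathrm{Var}_t[x_i]$ and $V=\sum_iv_i$, and put
$$\zeta_t=\frac1{\alpha K\sqrt{V(t)}},\qquad\theta_t=\sum_{s<t}\zeta_s,\qquad u_t=r\theta_t,\qquad\ell_t=\frac r{1+u_t}.$$
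We use these quantities only while they are finite. The number $\ell_t$ is the width mentioned above. For a constant $L$, let $t_L$ be the first time with $\ell_t<L$.

## 4 The Building Blocks of the Proofs

### 4.1 A Single Iteration

Part (b) of the first lemma is the reason why the dependence between positions does little harm.

**Lemma 1.** *(a) We have $\mathrm E_t[p'_{i,j}]=(1+a_{i,j})p_{i,j}$ and $\sum_jp_{i,j}a_{i,j}=0$. The numbers $a_{i,j}\in[-2/K,2/K]$ are non-increasing in $j$, and $a_{i,0}\ge0$.*

*(b) For all coefficients $c_{i,j}$ determined by the history,*
$$\mathrm E_t\Bigl[\Bigl(\sum_{i,j}c_{i,j}\Delta p_{i,j}\Bigr)^2\Bigr]=\frac2{K^2}\sum_i\mathrm{Var}_t[c_{i,x_i}]\le\frac2{K^2}\sum_{i,j}c_{i,j}^2p_{i,j}.$$

*(c) Let $K\ge4$. Then $Z_i$ and $w_{i,j}$ are positive and non-increasing in time, and $M_{i,j}$ is a nonnegative martingale. Moreover, $|\Delta M_{i,0}|\le2r/K$ and*
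$$\frac{2(1-p_{i,0})^3}{(1+2/K)^2}\,M_{i,0}\Delta\Gamma_i\le\mathrm{Var}_t[M'_{i,0}]\le2M_{i,0}\Delta\Gamma_i.$$

### 4.2 Upper Bounds on Genetic Drift

The next lemma covers all times and all scales at once. Its first inequality serves for the bulk of each row, and its second for the tails.

**Lemma 2.** *Let $\Lambda>0$ be a constant and $K\ge r\sqrt n$. There is a constant $C_\Lambda$ such that, with probability $1-O(1/n)$, at all times $t\le\tau$,*
$$\sum_{j<m}w_{i,j}^2(M_{i,j}-1)^2\le C_\Lambda\Bigl(1+\frac m{\ln n}\Bigr)\quad\text{for all $i$ and all integers }m\ge1,\tag{3}$$
$$\sum_i\sum_{j<m}\sqrt{w_{i,j}}\,M_{i,j}\le4nm\quad\text{for all real }m\ge1.\tag{4}$$

For the optimal values, we need a bound with the correct exponent.

**Lemma 3.** *Let $\Lambda>0$ and $\beta\in(0,1/3)$ be constants and $K\ge r\sqrt n$. With probability at least $1-n^{1-(1-3\beta)/\Lambda}$, at all times $t\le\tau$,*
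$$M_{i,0}\ge\beta^2\quad\text{for all }i.\tag{5}$$

### 4.3 The Evolution of the Model

We compute the effect of selection for frequency matrices of the following kind.

**Definition 1.** Let $4\le\ell\le r$ and $C\ge1$. A frequency matrix is *$(\ell,C)$-regular* if

- (R1) in each row $i$, at most $\ell/4$ of the indices $j<\ell$ have $p_{i,j}<1/(C\ell)$;
- (R2) $\sum_{j<m}p_{i,j}^2\le Cm/\ell^2$ for all $i$ and all integers $m\ge\ell$;
- (R3) $\sum_{i,j}j^4p_{i,j}\le Cn\ell^4$.

**Lemma 4.** *Let $C$ be a constant, let $K\ge\sqrt n$, and let the matrix at time $t$ be $(\ell,C)$-regular. Then $V=\Theta(n\ell^2)$. For all $i$ and all $1\le j\le n^{1/3}\ell$, both $a_{i,0}-a_{i,j}$ and $\ln\frac{1+a_{i,0}}{1+a_{i,j}}$ are of the form*
$$\zeta_t\cdot\bigl(j+o(1)(j+\sqrt{j\ell})\bigr).$$

The error term $\sqrt{j\ell}$ is summable over all scales, which is why we need no bound on $r$. Induction over time gives our central lemma.

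**Lemma 5.** *Let $\Lambda>0$ and $\eta\in(0,1/2]$ be constants, and let $L$ be any constant that is sufficiently large in terms of them. Let $r\ge L$ and $K\ge r\sqrt n$, and assume that (3) and (4) hold up to time $\tau$. Then at all times $t\le\min\{\tau,t_L\}$, for all $i$ and all $j\ge1$,*
$$\ell_t\ge L/2,\qquad\ell_t/4\le Z_i\le6\ell_t,\qquad p_{i,0}\le\ell_t^{-1/2},\qquad w_{i,j}\le(14\ell_t/j)^{12},\tag{6}$$
$$t=(1\pm\eta)\,\alpha K\sqrt n\int_0^{u_t}\sigma,\qquad\Gamma_i(t)=(1\pm\eta)\,\frac{\alpha r\sqrt n}K\int_0^{u_t}z\sigma.\tag{7}$$

After time $t_L$, we exploit that a shrinking variance strengthens selection, as in [SW19, AW25]. Let $Q=\sum_{i,j}j^2p_{i,j}$.

**Lemma 6.** *For all constants $\beta,L>0$, there is a constant $C_1$ with the following property. Let $K\ge4$, and assume that (4) and (5) hold up to time $\tau$. Suppose that at time $t_1$, we have $Z_i\le6L$ and $w_{i,j}\le(14L/j)^{12}$ for all $i$ and all $j\ge1$. If $t_2=t_1+\lceil C_1K\sqrt n\rceil\le\tau$, then $Q(t_2)\le1/n$.*

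### 4.4 Loss of Optimal Values

A small value of $M_{i,0}$ rarely survives a substantial advance of the clock.

**Lemma 7.** *Let $q\in(0,1)$ be a constant, $K\ge4$, and $B,d>0$. Let $t_1$ be a stopping time, let the position $i$ be determined at time $t_1$, and put $m=M_{i,0}(t_1)$. Conditional on the history up to $t_1$, the probability that some $t\ge t_1$ satisfies*
$$p_{i,0}(t)>0,\qquad Z_i(t)\ge B/q,\qquad\Gamma_i(t)\ge\Gamma_i(t_1)+d$$
*is at most $m/B+O(\sqrt{mB}/d)$.*

The following converse of Lemma 3 shows that the critical clock value is $1/\ln n$.

**Lemma 8.** *Let $q\in(0,1)$ and $\lambda>(1-q)^{-3}$ be constants, and let $K\ge rn^{1/8}$. With probability $1-n^{-\Omega(1)}$, there is no time at which all $i$ satisfy $p_{i,0}>0$, $Z_i\ge3/(2q)$, and $\Gamma_i\ge\lambda/\ln n$.*

For $K$ far below the threshold, two coarser statements replace Lemma 5.

**Lemma 9.** *There is an absolute constant $c_1>0$ with the following property. Let $K\ge4$ and $t^*=\lfloor c_1K\min\{K,\sqrt n\}\rfloor$. With probability $1-O(1/n)$, at all times $t\le t^*$, we have $\min_iZ_i\ge0.9r$ and $\prod_{i\ge2}p_{i,0}\le e^{1-n/32}$.*

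**Lemma 10.** *If $K\le n^{1/4}$, then $T=\infty$ with probability $1-O(n^{-1/8})$.*

### 4.5 Combining the Lemmas

By (7), the clocks reach about $\gamma r\sqrt n/K$ by time $t_L$ if $r$ is large. If this is below $1/\ln n$, Lemma 3 protects all optimal values, and Lemma 6 completes the run. If it is above $1/\ln n$, Lemma 8 shows that an optimal value is lost. In both cases, (6) makes sampling the optimum unlikely while the width is large, which gives the lower bounds. Appendix A.5 contains the details.

## 5 Conclusion

For every $r$, we determined the order of the best runtime of the $r$-cGA on G-OneMax and of the population size it requires. For growing $r$, we also determined both leading constants. In particular, the bound of [AW25] for $r$-OneMax holds for G-OneMax with no loss.

Two questions remain open. One is the exact threshold for fixed $r$, where the optimal value has too much mass to behave like a branching process. The other is the behavior with frequency borders, where lost values can return and runtimes below the threshold are finite.

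## Appendix: Proofs

The proofs follow the order of Section 4. The letters $c,c'$ denote positive constants local to a proof.

### A.1 A Single Iteration

**Proof of Lemma 1.** (a) The variable $D_i$ is symmetric and independent of $(x_i,y_i)$. Hence $g_i$ is odd, non-decreasing, and bounded by $1$ in absolute value, and $\mathrm E_t[S\mid x_i=j,\,y_i=k]=g_i(k-j)$. Taking expectations in (1) gives the first claim. The others follow from these properties of $g_i$.

(b) The sum equals $\frac SK\sum_i(c_{i,x_i}-c_{i,y_i})$. We have $S^2=1$, and the summands are independent and centered.

(c) Positivity and monotonicity follow from (a). Let $\xi_{i,j}=p'_{i,j}-\mathrm E_t[p'_{i,j}]$. Since $Z_i'/w'_{i,j}=(Z_i/w_{i,j})/(1+a_{i,j})$, we have
$$\Delta M_{i,j}=Z_i'\,\xi_{i,j}/w'_{i,j}.\tag{8}$$
Thus $M_{i,j}$ is a martingale, and $|\Delta M_{i,0}|\le2r/K$.

The frequency $p=p_{i,0}$ changes, by $\pm1/K$, with probability $\kappa=2p(1-p)$. Hence $\kappa-\kappa^2\le K^2\mathrm{Var}_t[p']\le\kappa$. The variance bounds follow from $1-\kappa\ge(1-p)^2$, from $Z_i/(1+2/K)\le Z_i'\le Z_i$, and from $Z_i^2p/K^2=M_{i,0}\Delta\Gamma_i$. ∎

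### A.2 Upper Bounds on Genetic Drift

**Proof of Lemma 2.** *Inequality (3).* Fix $i$ and $m$, and drop the index $i$. Put $e_j=w_j(M_j-1)$, $R=\sum_{j<m}e_j^2$, and $b=C_\Lambda(1+m/\ln n)$, where $C_\Lambda\ge\max\{1,16\Lambda\}$. Initially $R=0$.

By (8), $e'_j=\rho_je_j+Z'\xi_j$ with $\rho_j=w'_j/w_j\in(0,1]$. Hence $\Delta R\le X_1+X_2$, where
$$X_1=2Z'\sum_{j<m}\rho_je_j\xi_j,\qquad X_2=Z'^2\sum_{j<m}\xi_j^2.$$

Consider a time $t<\tau$ with $R\le b$. From $Zp_j=w_j+e_j$, we get $Zp_j\le2\sqrt b$ for $j<m$, and $Z\sum_{j<m}p_j\le m+\sqrt{mb}\le2m+b$. Lemma 1(b) yields
$$\mathrm E_t[X_1]=0,\qquad\mathrm E_t[X_1^2]\le16b^{3/2}\Delta\Gamma,\qquad\mathrm E_t[X_2]\le2(2m+b)\Delta\Gamma.$$
Since $\sum_j|\xi_j|\le4/K$ and $Z'\le K/\sqrt n$, we also have $|X_1|\le8\sqrt{b/n}$ and $0\le X_2\le16/n$. With $m\le b\ln n$, it follows that $\mathrm E_t[(X_1+X_2)^2]=O(b^{3/2})\Delta\Gamma$, with an absolute constant.

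Stop at time $\tau$ or as soon as $R>b$. Until then, the conditional means of $X_1+X_2$ sum to at most $2(2m+b)\Lambda/\ln n\le b/2$. So $R>b$ requires the martingale of the centered variables $X_1+X_2$ to reach $b/2$. By Theorem 1(c), this has probability at most
$$\exp(-c\sqrt b\ln n)\le\exp\bigl(-\tfrac c2\sqrt{C_\Lambda}\,(\ln n+\sqrt m)\bigr),$$
where $c$ depends only on $\Lambda$. For large $C_\Lambda$, the sum over all $i$ and $m$ is $O(1/n)$.

*Inequality (4).* Let $m$ be a power of two, and let $Y$ be the left-hand side of (4). Then $Y(0)\le nm$. By (8), $\Delta Y\le\Delta N$, where $N$ is the martingale with $N_0=0$ and increments $\sum_i\sum_{j<m}Z'_i\xi_{i,j}/\sqrt{w'_{i,j}}$. By Lemma 1(b),
$$\mathrm{Var}_t[\Delta N]\le\frac2{K^2}\sum_i\sum_{j<m}\frac{Z_i'M_{i,j}}{1+a_{i,j}}\le4\sum_i\sum_{j<m}M_{i,j}\Delta\Gamma_i.$$

Since $\Gamma'_i$ is known in advance, $M_{i,j}(t)\Gamma_i(t)-\sum_{s<t}M_{i,j}(s)\Delta\Gamma_i(s)$ is a martingale. Stopping at $\min\{t,\tau\}$ and letting $t\to\infty$ gives $\mathrm E[\sum_{s<\tau}M_{i,j}\Delta\Gamma_i]\le\Lambda/\ln n$.

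By Theorem 1(b), $Y$ exceeds $2nm$ by time $\tau$ with probability at most $4\Lambda/(nm\ln n)$. The sum over all powers of two is $O(1/n)$. Rounding a real $m\ge1$ up to a power of two proves (4). ∎

**Proof of Lemma 3.** Fix $i$, write $M=M_{i,0}$, and define $h$ for $t\le\tau$ by
$$1/h=(1+2\beta)\Lambda/\ln n-(1+\beta)\Gamma_i.$$
Then $0<h\le\ln n/(\beta\Lambda)$. For $t<\tau$, we have $\Delta h=(1+\beta)hh'\Delta\Gamma_i$. Since $\Delta\Gamma_i\le1/n$, this gives $h'/h=1+o(1)$. Also, $h'|\Delta M|=o(1)$. A second-order expansion and Lemma 1(c) yield
$$\mathrm E_t[e^{-h'M'}]\le\exp\bigl(-h'M+(1+o(1))h'^2M\Delta\Gamma_i\bigr)\le e^{-hM}.$$
By Theorem 1(a), the probability that $M<\beta^2$ at some time $t\le\tau$ is at most
$$\exp\Bigl(-\frac{\ln n}{(1+2\beta)\Lambda}+\frac{\beta\ln n}\Lambda\Bigr)\le n^{-(1-3\beta)/\Lambda}.$$
A union bound over $i$ finishes the proof. ∎

### A.3 The Evolution of the Model

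**Proof of Lemma 4.** All probabilities are conditional on the current matrix. Let $\varphi_k$ be the characteristic function of row $k$.

*Decay of $\varphi_k$.* Let $N=\lfloor\ell/4\rfloor$. By (R1), for each $d\in\{1,\dots,N\}$, there are at least $\ell/4$ indices $j$ with $p_{k,j},p_{k,j+d}\ge1/(C\ell)$. Hence, for $|\omega|\le\pi$,
$$1-|\varphi_k(\omega)|^2=\mathrm E[1-\cos(\omega(x_k-y_k))]\ge\frac1{4C^2\ell}\sum_{d=1}^N(1-\cos\omega d)\ge c\min\{1,\omega^2\ell^2\}.\tag{9}$$
If $N|\omega|\le\pi$, the last step uses $1-\cos s\ge2s^2/\pi^2$ for $|s|\le\pi$. Otherwise, it uses $\sum_{d=1}^N\cos\omega d\le1/(2|\sin(\omega/2)|)\le N/2$.

Letting $\omega\to0$ in (9) gives $v_k\ge c\ell^2$. By (R3) and the Cauchy–Schwarz inequality, $V\le\sqrt C\,n\ell^2$. So $V=\Theta(n\ell^2)$.

*Reduction to point probabilities.* With $W=D_i+y_i$, we have
$$a_{i,0}-a_{i,j}=\tfrac2K\mathrm E[\operatorname{sgn}W-\operatorname{sgn}(W-j)]=\tfrac2K\bigl(\Pr[0\le W<j]+\Pr[0<W\le j]\bigr).\tag{10}$$
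Fix a position $k_0\ne i$, put $m=\lceil n\ell\sqrt{\ell/j}\rceil$, and let $\mathcal E$ be the event that $x_{k_0},y_{k_0}<m$. By (R3), $\Pr[\overline{\mathcal E}]\le2Cn^{-3}(j/\ell)^2$, which is both $o(1)$ and $o(j/\sqrt V)$. For $d\in\{0,\dots,j\}$, Fourier inversion gives
$$\Pr[W=d,\ \mathcal E]=\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm i\omega d}\,\varphi_i(\omega)\,|\tilde\varphi(\omega)|^2\prod_{k\ne i,k_0}|\varphi_k(\omega)|^2\,d\omega,$$
where $\tilde\varphi(\omega)=\mathrm E[e^{\mathrm i\omega x_{k_0}}\mathbf 1\{x_{k_0}<m\}]$.

*The range $|\omega|>1/\ell$.* By (9), Parseval's identity, and (R2), this range contributes at most $e^{-c(n-2)}Cm/\ell^2=o(1)\sqrt{\ell/j}/\sqrt V$ in absolute value.

*The range $|\omega|\le1/\ell$.* Substitute $\omega=s/\sqrt V$, so that $|s|\le\sqrt V/\ell=\Theta(\sqrt n)$. By (9), the integrand is at most $e^{-c's^2}$ in absolute value.

Let $s$ be bounded. By (R3), $\mathrm E[x_k^2]\le\sqrt{Cn}\,\ell^2=o(V)$ for every $k$. Thus $\varphi_i(\omega)$ and $\tilde\varphi(\omega)$ are $1+o(1)$, and so is $e^{-\mathrm i\omega d}$. Furthermore,
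$$|\varphi_k(\omega)|^2=1-\omega^2v_k+O(\omega^4\mathrm E[x_k^4])\qquad\text{and}\qquad\sum_k\omega^4\mathrm E[x_k^4]=O(1/n).$$
The integrand is therefore $e^{-s^2}+o(1)$, uniformly for bounded $s$. Hence this range contributes $(1+o(1))/(2\sqrt{\pi V})$.

Summing the $2j$ point probabilities in (10) and accounting for $\overline{\mathcal E}$ proves the claim for $a_{i,0}-a_{i,j}$. The logarithm differs from this quantity by a factor of $1+O(1/K)$. ∎

**Proof of Lemma 5.** We first choose $\delta\le1/2$ small in terms of $\eta$. We then choose $B\ge96/\delta$ large in terms of $\delta$, and last $L$ large in terms of $B$ and $\Lambda$. All $O$- and $\Theta$-terms in this proof are absolute.

Let $G(\theta)=\sum_je^{-\theta j}$. We call the distribution $(e^{-\theta j}/G(\theta))_j$ the *reference distribution*. For $\ell=1/(\theta+1/r)\ge4$, we have
$$e^{-j/\ell}\le e^{-\theta j}\le e^{1-j/\ell}.\tag{11}$$
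Hence $\ell/2\le G(\theta)\le4\ell$, and the reference distribution has mean at most $6\ell$. This mean is the negative derivative of the convex function $\ln G$. So for all $\zeta\ge0$,
$$\ln G(\theta)-\ln G(\theta+\zeta)\le6\ell\zeta.\tag{12}$$

We prove the following by induction on $t\le\min\{\tau,t_L\}$, where $C_0$ is the absolute constant obtained in Step 4:
$$Z_i(t)=(1\pm\delta)G(\theta_t)\text{ for all $i$, and the matrix at time $t$ is $(\ell_t,C_0)$-regular.}\tag{13}$$
Assume (13) for all $s<t$, and write $\ell=\ell_t$ and $\theta=\theta_t$. By Lemma 4, $\ell_s\zeta_s=\Theta(1/(K\sqrt n))$ for $s<t$. Thus $\ell_s/\ell_{s+1}=1+\ell_s\zeta_s=1+o(1)$, and in particular $\ell\ge L/2$.

*Step 1: The weights.* From $\zeta_s=1/\ell_{s+1}-1/\ell_s$, we get $\zeta_s\sqrt{\ell_s}\le3(\ell_{s+1}^{-1/2}-\ell_s^{-1/2})$. Summing Lemma 4 over $s<t$ therefore gives, for $j<B\ell$,
$$|\ln w_{i,j}+\theta j|\le o(1)\bigl(j/\ell+3\sqrt{j/\ell}\bigr)=o(1).\tag{14}$$

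The bound $w_{i,j}\le(14\ell/j)^{12}$ is trivial for $j\le14\ell$. Otherwise, let $s_0\le t$ be the first time with $13\ell_{s_0}\le j$. Since $\ell_0=r$, we have $s_0\ge1$ and hence $\ell_{s_0}\ge j/14$. For $s_0\le s<t$, apply Lemma 4 to the index $\lceil13\ell_s\rceil\le j$ and use that $a_{i,j}$ is monotone in $j$. This shows that in iteration $s$, the value $\ln w_{i,j}$ drops by at least $12\ell_s\zeta_s\ge12\ln(\ell_s/\ell_{s+1})$. Thus $w_{i,j}\le(\ell/\ell_{s_0})^{12}\le(14\ell/j)^{12}$.

*Step 2: The bulk of a row.* Let $m=\lceil B\ell\rceil$. By (2), (3), (14), and the Cauchy–Schwarz inequality,
$$\sum_{j<B\ell}|Z_ip_{i,j}-e^{-\theta j}|\le\sqrt{mC_\Lambda(1+m/\ln n)}+o(m)\le\ell/B^3,\tag{15}$$
since $L$ and $n$ are large. By (11) and the choice of $B$, this implies
$$Z_i\sum_{j<B\ell}p_{i,j}=(1\pm\delta/8)\,G(\theta).\tag{16}$$

*Step 3: The normalizer.* The lower bound on $Z_i$ in (13) follows from (16). The upper bound is clear for $t=0$. Otherwise, let $s=t-1$. If $Z_i(s)\le(1+\delta/2)G(\theta_s)$, the bound follows from (12), because $Z_i$ does not increase.

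In the remaining case, (16) at time $s$ shows that row $i$ has mass at least $\delta/4$ on the indices $j\ge B\ell_s$. By Lemma 1(a) and by Lemma 4 for the index $\lceil B\ell_s\rceil$, we have at time $s$
$$\ln(1+a_{i,0})\ge\frac{a_{i,0}}2=\frac12\sum_jp_{i,j}(a_{i,0}-a_{i,j})\ge\frac{\delta B}{16}\ell_s\zeta_s\ge6\ell_s\zeta_s.$$
By (12), the ratio $Z_i/G$ does not increase in this iteration. So it remains at most $1+\delta$.

It follows that $\ell/4\le Z_i\le6\ell$. By (3) with $m=1$, we get $p_{i,0}\le4(1+\sqrt{2C_\Lambda})/\ell\le\ell^{-1/2}$. This proves (6).

*Step 4: Regularity.* An index $j<\ell$ with $p_{i,j}<1/(36\ell)$ contributes at least $1/e-1/6>1/5$ to (15). There are thus at most $5\ell/B^3\le\ell/4$ such indices, which gives (R1).

For integers $m\ge\ell$, inequality (3) yields
$$\sum_{j<m}p_{i,j}^2\le\frac{32}{\ell^2}\bigl(m+C_\Lambda(1+m/\ln n)\bigr)\le\frac{64m}{\ell^2},$$
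which gives (R2).

By (6), $p_{i,j}\le\frac4\ell\min\{1,(14\ell/j)^6\}\sqrt{w_{i,j}}M_{i,j}$. We apply (4) to the block $j<\ell$ and to the blocks $2^{k-1}\ell\le j<2^k\ell$ for $k\ge1$. This gives
$$\sum_{i,j}j^4p_{i,j}=O(1/\ell)\sum_{k\ge0}4^{-k}\ell^4\cdot n2^k\ell=O(n\ell^4),$$
which is (R3). The induction is complete.

*Step 5: The variance.* Let $H_i=\sum_{j\ge B\ell}j^2p_{i,j}$. By (R3), $\sum_iH_i\le C_0n\ell^2/B^2$.

By (11), (13), and (15), for $k\in\{1,2\}$, the sum $\sum_{j<B\ell}j^kp_{i,j}$ differs from the $k$-th moment of the reference distribution by $O(\delta\ell^k)$. The indices $j\ge B\ell$ add $H_i$ to the second moment and at most $\min\{H_i/\ell,\sqrt{H_i}\}$ to the first. If $\bar v$ denotes the variance of the reference distribution, then $v_i=\bar v+O(\delta\ell^2+H_i)$. Hence $V=n\bar v+O(\delta n\ell^2)$.

The density proportional to $s\mapsto e^{-\theta s}$ on $[0,r)$ has normalizing constant $rz(u_t)$ and standard deviation $r\sigma(u_t)=\Theta(\ell)$. Under this density, the integer part has the reference distribution and is independent of the fractional part. Hence $r^2\sigma(u_t)^2=\bar v+O(1)$ and $rz(u_t)=z(\theta)G(\theta)$, where $\theta\le2/L$. We conclude that
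$$\sqrt V=(1+O(\delta))\,r\sqrt n\,\sigma(u_t),\qquad Z_i=(1+O(\delta))\,rz(u_t).$$

*Step 6: Time and clocks.* For $s<t$, we have $u_{s+1}-u_s=r/(\alpha K\sqrt{V(s)})$ and $(1+u_{s+1})/(1+u_s)=1+o(1)$. By the properties listed in Section 3, $z$ and $\sigma$ vary by a factor of $1+o(1)$ on $[u_s,u_{s+1}]$. Step 5 thus gives
$$1=(1+O(\delta))\,\alpha K\sqrt n\int_{u_s}^{u_{s+1}}\sigma,\qquad\Delta\Gamma_i(s)=(1+O(\delta))\frac{\alpha r\sqrt n}K\int_{u_s}^{u_{s+1}}z\sigma.$$
Summing over $s<t$ proves (7). ∎

**Proof of Lemma 6.** Between $t_1$ and $t_2$, we have $p_{i,0}=M_{i,0}/Z_i\ge\beta^2/(6L)$ and $Z_i\ge M_{i,0}\ge\beta^2$.

We bound the probability of a tie as in [AW24, Lemma 2]. By Chebyshev's inequality, $\sum_{k\ne i}x_k$ lies with probability at least $3/4$ in a set of at most $4\sqrt V+1$ integers. The Cauchy–Schwarz inequality and $V\le Q$ yield
$$g_i(1)\ge\Pr\nolimits_t[D_i=0]\ge\frac9{16(4\sqrt Q+1)}.$$
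For $j\ge1$, all terms of $a_{i,0}-a_{i,j}=\frac2K\sum_kp_{i,k}(g_i(k)-g_i(k-j))$ are nonnegative, and the term $k=0$ is at least $\frac2Kp_{i,0}g_i(1)$. Hence
$$w'_{i,j}\le w_{i,j}\exp\Bigl(-\frac c{K(1+\sqrt Q)}\Bigr).$$

Let $F=\max_{i,\,j\ge1}j^6\sqrt{w_{i,j}}$. This quantity is non-increasing, and $F(t_1)\le F_0:=(14L)^6$. Applying (4) to dyadic blocks gives
$$Q\le\beta^{-2}F\sum_i\sum_{j\ge1}j^{-4}\sqrt{w_{i,j}}M_{i,j}=O(nF).$$
So once $F\le2^{-k}F_0$, another $O(K(1+\sqrt{n2^{-k}}))$ iterations ensure $F\le2^{-k-1}F_0$. After $O(\log n)$ such stages, $Q\le1/n$ holds and keeps holding up to time $\tau$. Together, the stages take $O(K\sqrt n)$ iterations. ∎

### A.4 Loss of Optimal Values

**Proof of Lemma 7.** Write $M=M_{i,0}$. By Theorem 1(a), $M$ exceeds $B$ at or after time $t_1$ with probability at most $m/B$.

Let $\rho\ge t_1$ be the first time at which $0<M\le B$ or $Z_i\ge B/q$ fails. Before $\rho$, we have $1/K\le p_{i,0}\le q$, and hence $M'\le2M$. For $s\in[0,2]$, we have $\sqrt s\le1+(s-1)/2-(s-1)^2/12$. With Lemma 1(c), this gives
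$$\mathrm E_t[\sqrt{M'}]\le\sqrt M-\frac{\mathrm{Var}_t[M']}{12M^{3/2}}\le\sqrt M-\frac{c\,\Delta\Gamma_i}{\sqrt B}.$$
Thus the conditional expectation of $\Gamma_i(\rho)-\Gamma_i(t_1)$ is at most $\sqrt{mB}/c$.

Suppose that a time $t$ as in the statement exists and that $M$ never exceeds $B$. Then $\rho>t$, because $0$ is absorbing and $Z_i$ is non-increasing. So $\Gamma_i(\rho)-\Gamma_i(t_1)\ge d$, and Markov's inequality finishes the proof. ∎

**Proof of Lemma 8.** Choose positive constants $\chi<(1-q)^3$ and $\lambda_1<\lambda$ with $\chi\lambda_1>1$, and define $h_i$ by
$$1/h_i=\chi(\lambda_1/\ln n-\Gamma_i).$$
Call position $i$ *active* until the first time at which $h_i\ge n^{1/10}$, $M_{i,0}>3/2$, or $Z_i<3/(2q)$. Let $\Phi_i$ be the process $\exp(-h_iM_{i,0})$ stopped at that time, and let $\Phi=\sum_i\Phi_i$. With $h_0=\ln n/(\chi\lambda_1)$, we have $\Phi(0)=ne^{-h_0}=n^{\Omega(1)}$.

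*Drift.* Consider an active position $i$. Since $\Delta\Gamma_i\le n^{-1/4}$, the value $h_i'$ is positive and $h'_i/h_i=1+o(1)$. Both $h_i'r/K$ and $\nu_i:=h_i^2M_{i,0}\Delta\Gamma_i$ are $o(1)$, and $p_{i,0}\le q$. Moreover, $M_{i,0}\Delta h_i=(\chi+o(1))\nu_i$. A second-order expansion and Lemma 1(c) give
$$\mathrm E_t[\Phi_i']\ge\Phi_i\,e^{-(\chi+o(1))\nu_i}\bigl(1+((1-q)^3-o(1))\nu_i\bigr)\ge\Phi_i(1+c\nu_i).$$

*Variance.* For an active position, let $d_i=\mathbf 1\{x_i=0\}-\mathbf 1\{y_i=0\}$, $s_i=h_i'Z_i'/K=o(1)$, and $\tilde\Phi_i=\exp(-h_i'Z_i'p_{i,0})$. Since $h_i'Z_i'p_{i,0}\ge(1-2/K)h_iM_{i,0}$ and $h_iM_{i,0}=o(K)$, we have $\tilde\Phi_i\le2\Phi_i$. By (1),
$$\Phi_i'=\tilde\Phi_i\bigl(1-Sd_i\sinh s_i+d_i^2(\cosh s_i-1)\bigr).$$
The $d_i$ are independent and centered, and $S^2=1$. With sums over the active positions, we obtain
$$\begin{aligned}\mathrm{Var}_t[\Phi']&\le2\,\mathrm E_t\Bigl[\Bigl(\sum\tilde\Phi_id_i\sinh s_i\Bigr)^2\Bigr]+2\,\mathrm{Var}_t\Bigl[\sum\tilde\Phi_id_i^2(\cosh s_i-1)\Bigr]\\&=O\Bigl(\sum\Phi_i^2s_i^2p_{i,0}\Bigr)=O\Bigl(\sum\Phi_i\nu_i\Bigr).\end{aligned}$$
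Hence $\mathrm E_t[\Delta\Phi]\ge c'\,\mathrm{Var}_t[\Phi']$. If $N$ is the martingale part of $\Phi$, then $\Phi\ge\Phi(0)+c'\langle N\rangle+N$. Theorem 1(d), applied to $-N$, shows that with probability $1-n^{-\Omega(1)}$, we have $\Phi>\Phi(0)/2$ at all times.

*Conclusion.* Assume this event, and suppose that a time $t$ as in the statement exists. By time $t$, all positions have been stopped, and none because of $Z_i$.

The positions stopped with $M_{i,0}>3/2$ contribute at most $ne^{-3h_0/2}=o(\Phi(0))$ to $\Phi$. Those stopped with $h_i\ge n^{1/10}$ and $M_{i,0}>n^{-1/11}$ contribute $o(1)$. So at some time up to $t$, some position satisfies $M_{i,0}\le n^{-1/11}$ and $\Gamma_i\le\lambda_1/\ln n$.

Let $t_1$ be the first time at which such a position exists, and let $i$ be the least one. Apply Lemma 7 with $B=3/2$ and $d=(\lambda-\lambda_1)/\ln n$. It bounds the probability that the time $t$ exists by $O(n^{-1/22}\ln n)$. ∎

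**Proof of Lemma 9.** Initially, $V=n(r^2-1)/12\ge nr^2/16$. Let $\mu_i$ be the mean of row $i$, and let $X=\sum_{i,j}(j-\mu_i)^2\Delta p_{i,j}$. Then
$$\Delta V=X-\sum_i(\Delta\mu_i)^2\ge X-nr^2/K^2.$$
By Lemma 1(b), $\mathrm E_t[X^2]\le2nr^4/K^2$. Over $t^*$ iterations, the terms $|\mathrm E_t[X]|+nr^2/K^2$ therefore sum to at most $3c_1nr^2$, which is at most $nr^2/64$ for small $c_1$. By Theorem 1(b), with probability $1-O(1/n)$, the partial sums of $X-\mathrm E_t[X]$ stay within $nr^2/64$ of zero up to time $t^*$. In this case, $V\ge nr^2/32$ at all times $t\le t^*$.

Since $v_i\le r^2(1-p_{i,0})$, we get $\sum_i(1-p_{i,0})\ge n/32$, which bounds the product.

Moreover, $D_i$ has variance $2(V-v_i)=\Omega(nr^2)$. By Theorem 2, $g_i(d)\le\Pr_t[|D_i|\le r]=O(1/\sqrt n)$ for $0\le d<r$. Hence $a_{i,0}=O(1/(K\sqrt n))$ with an absolute constant, and $Z_i\ge re^{-O(c_1)}\ge0.9r$ for small $c_1$. ∎

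**Proof of Lemma 10.** Let $P=\sum_ip_{i,0}$, so that $P(0)\le n/2$, and let $U=\sum_i2p_{i,0}(1-p_{i,0})$. Let $\rho$ be the first time at which $P>3n/4$ or some $p_{i,0}$ is $0$. Before $\rho$, we have $U\ge n/(2K)$. By Lemma 1(a) and (b),
$$\mathrm E_t\Bigl[\Delta\sum_ip_{i,0}^2\Bigr]\ge\frac U{K^2},\qquad\mathrm E_t[|\Delta P|]\le\frac{\sqrt U}K\le\sqrt{\frac{2K^3}n}\cdot\frac U{K^2}.$$
The first inequality gives $\mathrm E[\sum_{t<\rho}U/K^2]\le n$, and so $\mathrm E[\rho]\le2K^3$. The second then gives $\mathrm E[\sum_{t<\rho}|\Delta P|]=O(n^{7/8})$.

By Markov's inequality, $P(\rho)>3n/4$ has probability $O(n^{-1/8})$. Otherwise, an optimal value is lost at time $\rho$. Before $\rho$, each sample is optimal with probability at most $(P/n)^n\le(3/4)^n$. Hence $\Pr[T<\rho]\le4K^3(3/4)^n$. ∎

### A.5 Combining the Lemmas

**Proof of Theorems 4(a) and 5(a).** Let $\Lambda,\beta,\eta$ be constants to be fixed below. Take $L$ from Lemma 5 and $C_1$ from Lemma 6, and put $C_2=6L(C_1+1)$. Suppose that
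$$\Bigl((1+\eta)\gamma+\frac{C_2}r\Bigr)\frac{r\sqrt n}K\le\frac\Lambda{\ln n}.\tag{17}$$
By Lemmas 2 and 3, inequalities (3)–(5) hold up to time $\tau$, except with probability $O(1/n)+n^{1-(1-3\beta)/\Lambda}$. Assume that they do.

If $r<L$, then $t_L=0$. Otherwise, (7) shows that $\min\{\tau,t_L\}$ is finite. If $\tau<t_L$, then by (7) and (17), all $i$ satisfy
$$\Gamma_i(\tau+1)\le(1+\eta)\gamma\frac{r\sqrt n}K+\frac r{K^2}\le\frac\Lambda{\ln n},\tag{18}$$
which contradicts the definition of $\tau$. So in both cases $t_L\le\tau$, and
$$t_L\le(1+\eta)\alpha K\sqrt n\,(\ln r+O(1)),\qquad\Gamma_i(t_L)\le(1+\eta)\gamma r\sqrt n/K.$$

The conditions of Lemma 6 on $Z_i$ and $w_{i,j}$ hold at $t_1=t_L$, trivially if $r<L$ and by (6) otherwise. From then on, $\Delta\Gamma_i\le6L/K^2$, so (17) implies $t_2\le\tau$. Hence $Q(t_2)\le1/n$.

In the first iteration with $Q\le1/n$, the sample $x$ is non-optimal with probability at most $\sum_i(1-p_{i,0})\le Q\le1/n$. Except with this additional probability,
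$$T\le(1+\eta)\alpha K\sqrt n\ln r+O(K\sqrt n).$$

For Theorem 4(a), take $\Lambda=1/4$, $\beta=1/6$, and $\eta=1/2$. The failure probability is $O(1/n)$, and (17) holds for all $r\ge2$ if $c^+$ is large.

For Theorem 5(a), take $\eta=\varepsilon/4$, $\Lambda=(1+\varepsilon/2)/(1+\varepsilon)$, and $\beta$ with $1-3\beta>\Lambda$. For large $r_0$, condition (17) holds and the term $O(K\sqrt n)$ is absorbed. ∎

**Proof of Theorem 4(b).** By Lemma 10, we may assume $K>n^{1/4}$. On the event of Lemma 9, all $i$ satisfy
$$Z_i(t^*)\ge0.9r\qquad\text{and}\qquad\Gamma_i(t^*)\ge0.45\,c_1\min\{r,\ r\sqrt n/K\}.$$

If $K<rn^{1/8}$, then $r>n^{1/8}$. We apply Lemma 7 with $t_1=0$, $i=1$, $q=1/2$, $B=n^{1/16}$, and $d=0.45c_1n^{1/8}$.

If $K\ge rn^{1/8}$, we apply Lemma 8 with $q=5/6$ and $\lambda=217$. Here $3/(2q)=1.8\le0.9r$, and $\Gamma_i(t^*)\ge217/\ln n$ for small $c^-$.

In both cases, some $p_{i,0}(t^*)$ is $0$ with probability $1-n^{-\Omega(1)}$.

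It remains to exclude an earlier success. Whenever the two bounds of Lemma 9 hold, a sample is optimal with probability at most $e^{1-n/32}M_{1,0}/(0.9r)$. We have $\mathrm E[M_{1,0}]=1$ and $t^*=O(rn\ln n)$. So the total probability of such a success before time $t^*$ is $e^{-\Omega(n)}$. ∎

**Proof of Theorems 5(b), 5(c), and 4(c).** By Theorem 4(b), we may assume $K>c^-r\sqrt n\ln n$. Put $\eta=\varepsilon/4$, $\Lambda=2\gamma/c^-$, and $\lambda=(1-\varepsilon/2)/(1-\varepsilon)>1$. Choose $q>0$ with $\lambda>(1-q)^{-3}$. Take $L\ge12/q$ as in Lemma 5, and let $r\ge r_0\ge L$.

With probability $1-O(1/n)$, inequalities (3) and (4) hold up to time $\tau$. Then $t_L\le\tau$, since the argument in (18) applies again.

Let $t_3\le t_L$ be the first time with $\ell_t<\max\{L,r^{4/\sqrt n}\}$. Before $t_3$, we have $\prod_ip_{i,0}\le r^{-2\sqrt n}$ by (6). The probability that some iteration $t<r^{\sqrt n}$ has this property and samples the optimum is $O(r^{-\sqrt n})$. Hence, with probability $1-O(1/n)$,
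$$T\ge\min\{t_3,\ r^{\sqrt n}\}.\tag{19}$$
Moreover, $1+u_{t_3}\ge r^{1-4/\sqrt n}/L$. For large $r_0$, (7) therefore gives
$$t_3\ge(1-\varepsilon)\alpha K\sqrt n\ln r\qquad\text{and}\qquad\Gamma_i(t_3)\ge(1-\varepsilon/2)\gamma r\sqrt n/K.$$
The first inequality and (19) prove Theorem 5(c).

Now let $K\le(1-\varepsilon)\gamma r\sqrt n\ln n$. The second inequality gives $\Gamma_i(t_3)\ge\lambda/\ln n$ for all $i$, and (6) gives $Z_i(t_3)\ge L/8\ge3/(2q)$. By Lemma 8, with probability $1-n^{-\Omega(1)}$, an optimal value is lost by time $t_3$. By (7), $t_3=O(nr\ln(n)\ln(r))\le r^{\sqrt n}$, so (19) excludes an earlier success. This proves Theorem 5(b).

Finally, let $r_0$ be the constant for $\varepsilon=1/2$. For $r\ge r_0$, Theorem 4(c) follows from Theorem 5(c). For $r<r_0$, we use Lemma 9, where now $t^*=\lfloor c_1K\sqrt n\rfloor=\Omega(K\sqrt n\log r)$. It shows that $T\ge\min\{t^*,r^{\sqrt n}\}$, except with probability $O(1/n)+O(r_0^{\sqrt n}e^{-n/32})=O(1/n)$. ∎
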